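# Learning Multi-Valued Neurons with Massart Noise, Below and Above One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-ary neuron labels its input according to which of $k$ parallel slabs contains it. The problem of learning such a neuron from independent examples with Massart noise is examined. The inputs have an arbitrary distribution on $n$-tuples of $b$-bit integers, each input is labelled correctly with probability at least $1-\eta$, and the wrong labels are arbitrary. No margin or bound on the weights is assumed. Error and accuracy are measured against the noisy labels.

For $\eta<1/2$, a single $k$-ary neuron with error at most $\eta+\varepsilon$ is found in time polynomial in $n$, $k$, $b$, $1/\varepsilon$ and $1/(1-2\eta)$. Prediction remains possible when most labels are wrong. For every $\alpha=1-\eta>0$ and fixed $\varepsilon$, a circuit with accuracy at least $(1/2-\varepsilon)\alpha$ is found in time $(nk/\alpha)^{O(1/\alpha)}\mathrm{poly}(b)$. Statistical query algorithms need complexity $n^{\Omega(1/\alpha)}$ to reach any fixed fraction of $\alpha$.

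## 1 Introduction

Obradovic and Parberry [17] studied the $k$-ary neuron as a model of an analog neuron of limited precision, and gave perceptron and winnow algorithms which learn its weights and thresholds. These algorithms require a teacher who never errs, and their worst-case bounds are exponential. We ask what can be learned in polynomial time from an unreliable teacher. In the Massart model, the teacher errs on each input with probability at most $\eta$. Both that probability and the wrong answer may depend arbitrarily on the input.

For $k=2$ the answer is known. Diakonikolas, Gouleakis and Tzamos [7] attained error $\eta+\varepsilon$ under every input distribution. Chen, Koehler, Moitra and Yau [5] did so with a single neuron as the hypothesis, and Diakonikolas, Kane and Tzamos [8] made the sample size independent of the input precision. Nasser and Tiegel [16] showed that efficient statistical query algorithms cannot improve on error $\eta$ by a constant.

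For $k>2$ we know of no comparable result. For general linear classifiers with three classes, there are superpolynomial statistical query lower bounds for reaching the optimal error even under random noise [9]. Massart noise of rate below $1/2$ has been handled for real-valued linear and rectified linear neurons [10], where the activation is known and the correct labels are exact. A majority of wrong labels has been handled in linear regression under assumptions on the input distribution [13].

We show that for $\eta<1/2$ the binary guarantee $\eta+\varepsilon$ holds for every $k$, with a single neuron as the hypothesis and time polynomial in $k$ (Theorem 4.2). We then consider $\eta\ge1/2$, where guessing is good enough for a binary neuron but has accuracy only $1/k$ in general. With $\alpha=1-\eta$, we obtain accuracy arbitrarily close to $\alpha/2$, in polynomial time whose exponent is linear in $1/\alpha$ (Theorem 5.3). Linear growth of the exponent is necessary for statistical query algorithms (Theorem 5.4).

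Four sections follow. Section 2 describes the model. Section 3 divides a sample into cells on which the labels are uncorrelated with all polynomials of low degree, by combining the Forster decomposition of [8] with the multicalibration procedure of Hébert-Johnson, Kim, Reingold and Rothblum [12]. Sections 4 and 5 contain the new ingredient, which is that parallel thresholds force some single label to be frequent in such a cell. Section 4 treats noise below one half, and Section 5 treats arbitrary noise.

## 2 A Framework for Learning with Noise

Let $\mathbf Z_k=\{0,\dots,k-1\}$, where $k\ge2$. The *$k$-ary neuron* with weights $w\in\mathbf R^n$ and thresholds $t_1\le\dots\le t_{k-1}$ computes
$$f(x)=|\{j: t_j\le w\cdot x\}|.$$
Inputs are integer vectors with entries of magnitude at most $2^b$. This includes the domain $\mathbf Z_k^n$ of [17].

The learner receives independent examples $(x_1,y_1),\dots,(x_M,y_M)$ from an unknown distribution, with labels in $\mathbf Z_k$. The distribution has *noise rate at most $\eta$* if there is a $k$-ary neuron $f$ such that
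$$\Pr[y=f(x)\mid x]\ge1-\eta\quad\text{for all }x.$$
For $S\subseteq\mathbf Z_k$, write $P_S(x)=\Pr[y\in S\mid x]$. The *error* of a hypothesis $h$ is $\Pr[h(x)\ne y]$, and its *accuracy* is $\Pr[h(x)=y]$. Time is measured in bit operations.

The proofs use the following representation of $f$ on the sample.

**Lemma 2.1** *There are $w$ and $t_0,\dots,t_k$, depending only on $f$ and $x_1,\dots,x_M$ and with entries of magnitude at most $2^{\mathrm{poly}(n,k,b)}$, such that $t_{j+1}-t_j\ge1$ for all $j$, and*
$$t_{f(x_i)}+1\le w\cdot x_i\le t_{f(x_i)+1}-1\quad\text{for all }i.$$

Proof: Lower the $j$th threshold of $f$ by $(k-j)\xi$ for a small $\xi>0$, add a very small $t_0$ and a very large $t_k$, and rescale. This shows that the inequalities are feasible. They have $n+k+1$ unknowns and integer coefficients of magnitude at most $2^b$, so Cramer's rule gives a solution of the stated size. □

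Fix a degree $D$. Let $\varphi(x)\in\mathbf Z^d$ list the monomials in $x$ of degree at most $D$, including the constant $1$, so that $d\le(n+1)^D$. A *circuit* is a feedforward network of binary threshold gates with inputs $\varphi(x)$.

Once the earlier gates are fixed, a gate in a circuit of size $Q$ can behave in at most $(M+1)^{d+Q+1}$ ways on $M$ inputs. Hence circuits of size $Q$ cut out at most
$$(M+1)^{Q(d+Q+1)}\tag{1}$$
subsets of the sample (see Baum and Haussler [1]).

## 3 Stable Cells

**Theorem 3.1 (The Forster Decomposition Theorem)** *Given a nonempty multiset of nonzero vectors in $\mathbf Z^d$, one can find in polynomial time a subspace $V$ containing at least a fraction $1/d$ of them, and an invertible linear map $A:V\to V$, with the following property. For every $u\in V$, the average of $(u\cdot Av)^2/\|Av\|_2^2$ over the given vectors $v$ in $V$ is at least $\|u\|_2^2/(2d)$.*

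Proof: See Diakonikolas, Kane and Tzamos [8]. □

Given a nonempty set $B$ of examples, apply this procedure to their vectors $\varphi(x)$. The *cell* of $B$ is the set $C$ of examples in $B$ with $\varphi(x)\in V$. On $C$, define
$$\rho(x)=1/\|A\varphi(x)\|_\infty,\qquad \psi(x)=\rho(x)A\varphi(x)\in[-1,1]^d.$$
Given $B$, none of these objects depends on the labels. Write $E_C$ for the average over $C$, and put
$$\pi(S)=E_C\,\mathbf 1[y\in S],\qquad \langle q\rangle=E_C[\rho q]/E_C[\rho].$$

If $q$ is a polynomial of degree at most $D$, then $\rho q=u\cdot\psi$ on $C$ for some $u\in V$. Theorem 3.1 gives $E_C(u\cdot\psi)^2\ge\|u\|_1^2/(2d^2)$, while $|u\cdot\psi|\le\|u\|_1$ pointwise. Therefore
$$\max_C\rho|q|\le\|u\|_1\le2d^2E_C[\rho|q|].\tag{2}$$

**Definition.** A *grouping* is a partition of $\mathbf Z_k$ into sets called *groups*. A cell is *$\tau$-stable* for a grouping if, for every union $S$ of groups and every polynomial $q$ of degree at most $D$,
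$$\big|\langle\mathbf 1[y\in S]\,q\rangle-\pi(S)\langle q\rangle\big|\le\tau\langle|q|\rangle.$$

The procedure in Figure 1 covers most of a set $B_0$ of examples by stable cells. For a grouping with $g$ groups and $\tau,\zeta\in(0,1)$, it uses the parameters
$$\lambda=\frac{\tau}{2g},\qquad \frac1\sigma=\Big\lceil\frac{14gd^2}{\tau}\Big\rceil,\qquad \ell=\lceil d\ln(2/\zeta)\rceil,\qquad \Gamma=(1+1/\lambda)^g.$$
For each group $J$, it maintains a prediction $p_J(x)\in[0,1]$ of $z_J=\mathbf 1[y\in J]$. A cell is *large* if it has at least $\zeta|B_0|/(2\Gamma\ell)$ members.

```
procedure stabilize(B0, grouping)
  for each group J do p_J := 0;
  repeat
    divide B0 into blocks according to the g numbers ⌊p_J(x)/λ⌋;
    for each block B do
      do ℓ times, or until B is empty:
        C := the cell of B;  record C;  B := B − C;
    if some large cell C of this round, group J, index i and real θ
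       satisfy |E_C[(z_J − p_J) 1[ψ_i ≥ θ]]| > σ
      then on the part of C where ψ_i ≥ θ, add ±σ to p_J, with the
           sign of that average, and clip the result to [0,1]
      else return the large cells of this round.
```

Figure 1: The Stabilization Procedure.

**Lemma 3.2** *There is a bound $Q_0=(2g/\tau)^{O(g)}(d/\zeta)^{O(1)}$ such that Figure 1 runs in time $\mathrm{poly}(Q_0,M,b)$ and returns disjoint $\tau$-stable cells, each of size at least $|B_0|/Q_0$, which cover all but $\zeta|B_0|$ members of $B_0$. Every set formed by the procedure is cut out of $B_0$ by a circuit of size at most $Q_0$.*

Proof: The potential $\sum_{B_0}\sum_J(z_J-p_J)^2$ starts at $|B_0|$. An update on $C$ lowers it by at least $2\sigma^2|C|-\sigma^2|C|$, and clipping does not raise it. Since $C$ is large, there are at most $2\Gamma\ell/(\zeta\sigma^2)$ updates. Only the values which $\psi_i$ takes on $C$ need be tried for $\theta$.

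In each round, at most $(1-1/d)^\ell|B_0|\le\zeta|B_0|/2$ examples lie in no recorded cell. There are at most $\Gamma\ell$ recorded cells, so those which are not large hold at most another $\zeta|B_0|/2$.

Let $C$ be a returned cell. Taking $\theta=-1$ shows that $E_Cp_J$ is within $\sigma$ of $\pi(J)$. Since $C$ lies in one block, $|p_J-\pi(J)|\le\lambda+\sigma$ throughout $C$. The identity $\psi_i=-1+\int_{-1}^1\mathbf 1[\psi_i\ge\theta]\,d\theta$ gives $|E_C[(z_J-p_J)\psi_i]|\le3\sigma$. Hence, by (2),
$$\big|E_C[(z_J-\pi(J))\rho q]\big|\le(6\sigma d^2+\lambda+\sigma)\,E_C[\rho|q|]\le\frac\tau gE_C[\rho|q|].$$
Summing over the groups in $S$ proves stability.

Finally, each of the conditions $\varphi(x)\in V$ and $\psi_i\ge\theta$ is a conjunction or disjunction of at most $2d$ linear inequalities in $\varphi(x)$. Each $p_J$ is a multiple of $\sigma$, and can be stored in unary by $1/\sigma$ gates. Thus a round adds $\mathrm{poly}(\Gamma,\ell,d,g,1/\sigma)$ gates. □

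These circuits extend the cells to disjoint regions of the whole input space. The next lemma replaces the observed labels by their probabilities.

**Lemma 3.3** *Suppose that each set $B$ of examples is assigned, without reference to the labels, a list of at most $H$ pairs $(S,q)$, where $S\subseteq\mathbf Z_k$ and $q$ has degree at most $D$. If $M$ exceeds a fixed polynomial in $Q$, $d$, $1/\tau$ and $\log(2H/\delta)$, then the following holds with probability at least $1-\delta/2$.*

*Let $B$ be any set cut out by a circuit of size $Q$, whose cell has at least $M/Q$ members and is $\tau$-stable for some grouping. Then every listed pair in which $S$ is a union of groups satisfies*
$$\big|\pi(S)\langle q\rangle-\langle P_S\,q\rangle\big|\le2\tau\langle|q|\rangle.\tag{3}$$

Proof: Condition on the inputs, which leaves the labels independent. Fix $B$, its cell $C$, and a listed pair. We may assume that $q$ does not vanish identically on $C$. By (2),
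$$\Big(\sum_C\rho|q|\Big)^2\Big/\sum_C\rho^2q^2\ge|C|/(2d^2).$$
By Hoeffding's inequality, $\langle\mathbf 1[y\in S]q\rangle$ is within $\tau\langle|q|\rangle$ of $\langle P_Sq\rangle$, except with probability at most $2\exp(-\tau^2M/(Qd^2))$. Take a union bound over the sets counted in (1) and their lists. Stability then gives (3). □

## 4 A k-ary Learning Rule for Noise Below One Half

The algorithms of [17] work with the binary slices $\mathbf 1[f(x)\ge j]$, so a first candidate is to learn each slice to error $\eta+\varepsilon$. This guarantee is too weak. If the labels are correct and uniform on $\mathbf Z_k$, then $\min(f+1,k-1)$ has error $1/k$ on every slice, but error $1-1/k$ as a whole. We need to control the two walls of a slab at once.

In this section $D=3$, $0<\varepsilon\le1-2\eta$, and $\tau=\zeta=\varepsilon/8$. Take $w$ and $t_0,\dots,t_k$ from Lemma 2.1. For each $j\in\mathbf Z_k$, put
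$$u=w\cdot x-t_j,\qquad v=t_{j+1}-w\cdot x,$$
and list the five pairs
$$(\{y\ge j\},u),\quad(\{y\le j\},v),\quad(\{y\ge j\},uv^2),\quad(\{y\le j\},u^2v),\quad(\{j\},uv).$$
In each pair $(S,q)$, the polynomial $q$ is positive on the sample inputs with $f(x)\in S$ and negative on the others. The *centroid* of a cell is $\bar x=\langle x\rangle$.

**Lemma 4.1** *Suppose that a cell satisfies (3) for these five pairs.*

1. *If $\pi(y\ge j)\le1/2$, then $w\cdot\bar x\le t_j-\varepsilon/2$.*
2. *If $\pi(y\le j)\le1/2$, then $w\cdot\bar x\ge t_{j+1}+\varepsilon/2$.*
3. *If neither condition holds, then $\pi(\{j\})\ge1-\eta-\varepsilon/4$.*

Proof: For each pair, the noise condition gives $(P_S-1/2)q\ge(1/2-\eta)|q|$ at every sample input. Put $\kappa=1/2-\eta-2\tau\ge\varepsilon/4$. By (3),
$$(\pi(S)-1/2)\langle q\rangle\ge\kappa\langle|q|\rangle>0.$$
Thus $\pi(S)-1/2$ and $\langle q\rangle$ are nonzero and have the same sign. Since $|\pi(S)-1/2|\le1/2$ and $|\langle q\rangle|\le\langle|q|\rangle$, we also have
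$$|\langle q\rangle|\ge2\kappa\langle|q|\rangle,\qquad|\pi(S)-1/2|\ge\kappa.$$
The first two claims follow from the first two pairs, because $|u|,|v|\ge1$ on the sample.

In the remaining case, the third and fourth pairs give $\langle uv^2\rangle>0$ and $\langle u^2v\rangle>0$. The two hyperplanes are parallel, so $u+v$ is a positive constant, and
$$uv^2+u^2v=(t_{j+1}-t_j)\,uv.$$
Hence $\langle uv\rangle>0$. The fifth pair now gives $\pi(\{j\})\ge1/2+\kappa$. □

So a stable cell on which the current hypothesis answers $j$ either confirms that answer or supplies a counterexample free of noise. Figure 2 passes these counterexamples to the ellipsoid method. Using averages of noisy examples as updates goes back to Bylander [4] and Blum, Frieze, Kannan and Vempala [2]. The ellipsoid method was used to learn threshold functions by Maass and Turán [15], and with noise by Cohen [6].

```
procedure noisy_multiperceptron
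  start the ellipsoid method in R^(n+k−1);
  repeat
    (w', t') := the current center;
    if t'_j > t'_(j+1) for some j then cut with t_j < t_(j+1)
    else
      h := the k-ary neuron with weights w' and thresholds t';
      for each j such that B_j = {examples with h(x) = j}
          has at least ζM/k members do
        stabilize(B_j, {y < j}, {y = j}, {y > j});
      if a cell returned for some B_j has π(y ≥ j) ≤ 1/2
        then cut with w·centroid < t_j
      else if a cell returned for some B_j has π(y ≤ j) ≤ 1/2
        then cut with w·centroid > t_(j+1)
      else return h.
```

Figure 2: The Learning Algorithm for Noise Below One Half.

**Theorem 4.2 (The Noisy k-ary Convergence Theorem)** *Suppose that the noise rate is at most $\eta<1/2$, and let $0<\varepsilon\le1-2\eta$. With probability at least $1-\delta$, Figure 2 returns a $k$-ary neuron of error at most $\eta+\varepsilon$. It uses $\mathrm{poly}(n,k,1/\varepsilon,\log(1/\delta))$ examples, and time polynomial in these quantities and $b$.*

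Proof: Here $d=O(n^3)$ and $g\le3$, so $Q_0=\mathrm{poly}(n,1/\varepsilon)$. Every $B_j$ is cut out by three gates, whatever the current hypothesis. Thus Lemma 3.3, with $H=5k$ and $Q=O(kQ_0/\zeta)$, applies to all cells returned in all iterations. Assume its conclusion.

Let $X$ be the cube of half-side $\varepsilon/(4(n2^b+1))$ centered at the vector $(w,t_1,\dots,t_{k-1})$ of Lemma 2.1. We claim that every cut holds throughout $X$ and fails at the current center. This is immediate for the cuts which order the thresholds. The other cuts hold throughout $X$ by Lemma 4.1. They fail at the center because $\bar x$ is a convex combination of inputs in the slab $h^{-1}(j)$, so that $h(\bar x)=j$.

We use the following property of the ellipsoid method [11, Theorem 3.2.1]. If it starts with a ball of radius $2^L$, and all cuts retain a cube of side $2^{-L}$ within that ball, then the number of cuts and the bit length of the centers are polynomial in $L$ and the dimension. Consequently Figure 2 returns after $\mathrm{poly}(n,k,b,\log(1/\varepsilon))$ iterations, each taking polynomial time.

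When it returns, the third case of Lemma 4.1 holds in every cell, and the cells cover all but $2\zeta M$ examples. The error of $h$ on the sample is therefore at most $\eta+\varepsilon/2$. The event $h(x)=y$ is a conjunction of at most two linear inequalities in the $n+k-1$ parameters of $h$, so these events have VC dimension $O(n+k)$. By uniform convergence [19], with probability at least $1-\delta/2$ every neuron has true error within $\varepsilon/2$ of its sample error. □

The algorithm does not need to know $\eta$. Binary neurons are a special case of $k$-ary ones, so the lower bound of [16] applies to the term $\eta$ for every $k$. If only the values of the wrong labels are adversarial, the neuron itself is learned.

**Corollary 4.3** *Suppose that $\Pr[y=f(x)\mid x]=1-\eta>1/2$ for all $x$. Then a $k$-ary neuron $h$ with $\Pr[h(x)\ne f(x)]\le\varepsilon$ can be found, with probability at least $1-\delta$, in time $\mathrm{poly}(n,k,b,1/\varepsilon,1/(1-2\eta),\log(1/\delta))$.*

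Proof: The error of any $h$ is at least $\eta+(1-2\eta)\Pr[h(x)\ne f(x)]$. Apply Theorem 4.2 with $\varepsilon(1-2\eta)$ in place of $\varepsilon$. □

## 5 A k-ary Learning Rule for Arbitrary Noise

Now let $\alpha=1-\eta$ be any positive number. The median label of a cell may be unrelated to $f$, so the preceding argument fails. Instead, we will find a nonnegative polynomial which moves nearly half of the weight of a cell into one slab. Its degree will be linear in the number of slabs.

**Definition.** Let $T\subset\mathbf R$ be finite and nonempty, and let $K\ge2$ be an integer. Three distinct reals form a *good triple* if there are $c$ and $0\le a\le a'$ such that all three satisfy $a\le|s-c|\le a'$, while no $t\in T$ satisfies $a/K\le|t-c|\le Ka'$.

The next proof uses a charging argument of the kind familiar from well-separated pair decompositions.

**Lemma 5.1** *If $|T|\le r$, then every set of $800K^4r$ reals contains a good triple.*

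Proof: Consider a set with no good triple. At most $r$ of its points belong to $T$. For each other point $s$, let $\Delta$ be its distance from $T$, and let $Z(s)$ be the set of members of $T$ within $3K\Delta$ of $s$. Call $s$ *plain* if $Z(s)$ has diameter less than $\Delta/K$, and *crowded* otherwise.

Suppose that $s$ is plain and $c\in Z(s)$. Then $\Delta\le|s-c|\le3\Delta/2$, and so
$$|t-c|<|s-c|/K\ \text{ for }t\in Z(s),\qquad|t-c|>K|s-c|\ \text{ for }t\in T\setminus Z(s).$$
Three plain points with the same $Z(s)$ would therefore form a good triple, with $a$ and $a'$ their least and greatest distances from $c$.

Moreover, the distance from such a set $Z$ to $T\setminus Z$ exceeds its diameter. Any two such sets are thus nested or disjoint: if $c\in Z\cap Z'$, $z\in Z\setminus Z'$ and $z'\in Z'\setminus Z$, then each of $|c-z|$ and $|c-z'|$ would exceed the other. So there are fewer than $2r$ such sets, and fewer than $4r$ plain points.

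To count the crowded points, order $T$ as $c_1,c_2,\dots$, choosing each $c_j$ to maximize its distance $R_j$ from its predecessors. Put $R_1=\infty$. The $R_j$ are nonincreasing, and for every $R>0$, each member of $T$ is within $R$ of some $c_j$ with $R_j>R$.

If $s$ is crowded, then two members of $Z(s)$ are at least $\Delta/K$ apart. Taking $R=\Delta/(3K)$ gives two distinct points of the sequence, both within $4K\Delta$ of $s$. The later one, $c_j$, has $\Delta/(3K)<R_j\le8K\Delta$. Charge $s$ to $j$. Then
$$|s-c_j|\le12K^2R_j,\qquad\Delta\ge R_j/(8K).$$

Divide the interval of radius $12K^2R_j$ about $c_j$ into $384K^4$ pieces of length $a'=R_j/(16K^2)$. Three points charged to $j$ in one piece would form a good triple, with $c$ one of them and $a=0$. So there are at most $768K^4r$ crowded points, and fewer than $800K^4r$ points in all. □

**Lemma 5.2** *Let $|T|\le r$, and let $\mu$ be a probability measure with finite support disjoint from $T$. There are a nonnegative polynomial $q$ of degree at most $1600K^4r$ and a component $I$ of $\mathbf R\setminus T$ such that*
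$$\int_Iq\,d\mu\ge\Big(\frac12-\frac1{K^2}\Big)\int q\,d\mu>0.$$

Proof: Let $N=800K^4r$. If $\mu$ has at most $N$ atoms, take a square which vanishes at all but one of them. Otherwise, Gaussian quadrature [18, Section 3.4] gives $N$ distinct real nodes with positive weights which integrate every polynomial of degree at most $2N-1$ exactly.

By Lemma 5.1, three nodes form a good triple, with parameters $c,a,a'$. Let $F$ be the monic polynomial whose roots are the other $N-3$ nodes, and put
$$m_i=\int(s-c)^iF(s)^2\,d\mu(s),\qquad i=0,2,4.$$
Quadrature is exact for these integrals, and only the three chosen nodes contribute. Hence
$$m_2>0,\qquad a^2m_0\le m_2,\qquad m_4\le a'^2m_2.$$

Let $q=(s-c)^2F^2$, whose integral is $m_2$. Its integral over $|s-c|<a/K$ is at most $a^2m_0/K^2\le m_2/K^2$. Its integral over $|s-c|>Ka'$ is at most $m_4/(Ka')^2\le m_2/K^2$. The rest of the line is the union of two intervals which avoid $T$, and one of them carries at least $(1/2-1/K^2)m_2$. □

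Applying this lemma to all $k-1$ thresholds would require degree proportional to $k$. To avoid this, we group the labels of each cell by their quantiles. For $0<\varepsilon<1/2$, put
$$r=\lceil8/\alpha\rceil,\quad K=\lceil2/\sqrt\varepsilon\,\rceil,\quad D=3200K^4r,\quad\tau=\varepsilon\alpha/8,\quad\zeta=\varepsilon/6.$$

A nondecreasing vector $m\in\mathbf Z_k^{r-1}$ defines a grouping into fewer than $2r$ intervals of labels. These are the singletons $\{m_i\}$ and the nonempty *gaps* before, between and after them. A cell is *settled* for $m$ if, for every $i$,
$$\pi(y<m_i)\le\frac ir+\frac\alpha{16},\qquad\pi(y\le m_i)\ge\frac ir-\frac\alpha{16}.$$
In a settled cell, every gap has frequency at most $1/r+\alpha/8\le\alpha/4$. The algorithm in Figure 3 maintains a circuit which assigns a vector $m(x)$ to each input.

```
procedure quantile_learning
  m(x) := (0, ..., 0) for all x;
  repeat
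    for each vector m such that B_m = {examples with m(x) = m}
        has at least ζM/k^r members do
      stabilize(B_m, the grouping defined by m);
    if the unsettled cells hold at most ζM examples
      then return the hypothesis which answers the most frequent label
           of each settled cell on its region, and 0 elsewhere
      else on the region of each unsettled cell, for each i do
           m_i(x) := the least j with π(y ≤ j) ≥ i/r.
```

Figure 3: The Learning Algorithm for Arbitrary Noise.

**Theorem 5.3** *Suppose that the noise rate is at most $1-\alpha$, where $\alpha>0$ is given, and let $0<\varepsilon<1/2$. With probability at least $1-\delta$, Figure 3 returns a hypothesis of accuracy at least $(1/2-\varepsilon)\alpha$. Its running time is*
$$\Big(\frac{nk}{\alpha\varepsilon}\Big)^{O(1/(\alpha\varepsilon^2))}\mathrm{poly}(b,\log(1/\delta)).$$

Proof: To bound the number of rounds, consider the quantile loss
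$$L_i(j,y)=\frac ir\max(y-j,0)+\Big(1-\frac ir\Big)\max(j-y,0).$$
Increasing $j$ by one changes $E_CL_i(j,y)$ by $\pi(y\le j)-i/r$. Decreasing $j$ by one changes it by $i/r-\pi(y<j)$. The update therefore minimizes each of these averages, and in an unsettled cell it lowers one of them by more than $\alpha/16$.

The sum of $L_i(m_i(x),y)$ over all $i$ and all examples is initially at most $rkM$. So there are at most $16rk/(\alpha\zeta)$ updates. By Lemma 3.2, there is a bound $Q$, of the form of the first factor in the stated running time, such that all circuits have size at most $Q$ and all returned cells have at least $M/Q$ members.

We next specify the lists for Lemma 3.3. Fix a set $B$ and a vector $m$. Take $w$ and $t$ from Lemma 2.1, and let $T$ consist of the fewer than $2r$ thresholds which separate consecutive groups. Let $\mu$ be the distribution of $w\cdot x$ on the cell of $B$, weighted by $\rho$. Lemma 5.2 gives a polynomial $q(w\cdot x)\ge0$ of degree at most $D$ and a group $J$ with
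$$\langle\mathbf 1[f(x)\in J]\,q\rangle\ge(1/2-\varepsilon/4)\langle q\rangle>0.$$
List $(J,q)$. This choice does not involve the labels, and each $B$ receives at most $k^r$ pairs. Assume the conclusion of Lemma 3.3.

Consider a settled cell in the last round. Since $P_J(x)\ge\alpha\,\mathbf 1[f(x)\in J]$, inequality (3) gives
$$\pi(J)\ge\alpha(1/2-\varepsilon/4)-2\tau=(1-\varepsilon)\alpha/2>\alpha/4.$$
Hence $J$ is not a gap, and must be a single label. The settled cells cover all but $3\zeta M$ examples, so the accuracy on the sample is at least
$$(1-\varepsilon/2)(1-\varepsilon)\alpha/2\ge(1/2-3\varepsilon/4)\alpha.$$

The hypothesis is specified by $k$ circuits of size at most $Q$, one for each label. By (1) and uniform convergence [19], a sample of size $\mathrm{poly}(Q,d,k,1/(\alpha\varepsilon),\log(1/\delta))$ makes its true accuracy differ from its sample accuracy by at most $\varepsilon\alpha/4$, with probability at least $1-\delta/2$. □

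It remains to examine the exponent. A *statistical query algorithm* (Kearns [14]) submits functions $\chi(x,y)\in[-1,1]$ and receives their expectations to within a tolerance $\tau$. We use the standard method of hiding a moment-matching distribution on a few coordinates. Its input is a theorem of Boppana, Håstad, Lee and Viola [3]: for fixed $L\ge2$, there is an $\Omega(r')$-wise uniform distribution on $\{0,1\}^{r'}$ under which the sum of the bits is always divisible by $L$.

**Theorem 5.4** *Fix $0<c<1$. There is $c'>0$ such that, for every sufficiently small $\alpha$, some $k=O(1/\alpha)$ and all sufficiently large $n$, the following holds. Suppose that a statistical query algorithm makes $N$ queries of tolerance $\tau$, and attains accuracy $c\alpha$ with probability at least $2/3$ on every distribution over $\{0,1\}^n\times\mathbf Z_k$ of noise rate at most $1-\alpha$. Then $N/\tau^2\ge n^{c'/\alpha}$.*

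Proof: Let $L=\lceil4/c\rceil$. Let $r'$ be the largest integer congruent to $1$ modulo $L$ with $Lr'+1\le1/\alpha$, and put $r=Lr'$ and $k=L(r+1)$. For small $\alpha$ we have $r+1\ge1/(2\alpha)$, and hence $1/k\le c\alpha/2$.

For $e\in\mathbf Z_L$, take $L$ independent blocks from the distribution of [3] and complement $e$ of them. The resulting distribution $\mathcal D_e$ on $\{0,1\}^r$ has sum congruent to $e$ modulo $L$. It is $t$-wise uniform for some $t\ge c'/\alpha$.

For a set $U$ of $r$ coordinates, generate an example as follows. Choose $e$ uniformly, draw the coordinates in $U$ from $\mathcal D_e$, and draw the others uniformly. Choose $s'$ uniformly from $\{0,\dots,r\}$, and set $y=Ls'+e$.

With $s=\sum_{i\in U}x_i$, the function $f(x)=Ls+(s\bmod L)$ is increasing in $s$, so it is a $k$-ary neuron. For every $x$ in the support, $y=f(x)$ with probability $1/(r+1)\ge\alpha$. Thus the noise rate is at most $1-\alpha$.

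Let $\Delta_U(\chi)$ be the difference between the expectations of $\chi$ under this distribution and under the uniform distribution on $\{0,1\}^n\times\mathbf Z_k$. In both, $y$ is uniform. Expand $\chi(\cdot,y)$ in its Fourier series. Only sets $W\subseteq U$ with $|W|>t$ contribute to the difference, so
$$\Delta_U(\chi)^2\le2^r\sum_{W\subseteq U,\ |W|>t}\mathbf E_y\,\hat\chi_y(W)^2.$$
A random $U$ contains a given $W$ with probability at most $(r/n)^{|W|}$. Parseval's identity therefore gives
$$\mathbf E_U\,\Delta_U(\chi)^2\le\beta,\qquad\text{where }\beta=2^r(r/n)^{t+1}.$$

Let the oracle answer with the uniform expectation whenever that is legal. Fix the algorithm's random bits, and consider its run on uniform answers. By Markov's inequality, all $N$ answers are legal except for a fraction $N\beta/\tau^2$ of the sets $U$.

The resulting hypothesis $h$ has accuracy $1/k\le c\alpha/2$ under the uniform distribution. Taking $\chi=\mathbf 1[h(x)=y]$ shows that it attains accuracy $c\alpha$ for at most a fraction $4\beta/(c\alpha)^2$ of the sets $U$. Averaging over the random bits gives
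$$N\beta/\tau^2+4\beta/(c\alpha)^2\ge2/3.$$
For large $n$ this implies $N/\tau^2\ge n^t$. □

## 6 Conclusion

Two algorithms have been given for $k$-ary neurons with Massart noise under an arbitrary input distribution. For any fixed noise rate $\eta<1/2$, a single neuron with error $\eta+\varepsilon$ is found in time polynomial in the numbers of inputs and levels, which matches the guarantee known for binary neurons. For any fixed $\eta<1$, accuracy arbitrarily close to $(1-\eta)/2$ is attained in polynomial time. The exponent grows linearly in $1/(1-\eta)$, as it must for statistical query algorithms.

For $\eta\ge1/2$ we do not know whether the factor $1/2$ can be removed, or whether the hypothesis can be a single neuron.
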